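# A SHORT PROOF OF THE SPECTRAL ASYMPTOTICS OF PUNCTURED KERNEL MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article gives an elementary proof of the main theorem of Zarrouk, Couillet, Chatelain and Le Bihan: a deterministic equivalent for the resolvent of $\frac1pX^\mathsf{T}X\odot B$, where $X=Z+\sqrt n\mu v^\mathsf{T}$ is a spiked Gaussian matrix and $B$ is a Bernoulli mask. A rotation confines the signal to one row of $X$. One Schur complement then gives two scalar equations for the noise, and a sign symmetry passes from matrix entries to arbitrary bilinear forms. We also prove the accompanying phase transition in full, bounding the largest noise eigenvalue by means of one Gaussian integral. The only random matrix estimates we quote are a moment bound for quadratic forms and a crude operator norm bound.

**Index Terms**— Random matrix theory; punctured kernels; deterministic equivalent; spiked models.

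## 1. INTRODUCTION

Spectral methods become cheaper when only a random fraction $\varepsilon$ of the kernel matrix is computed. Zarrouk, Couillet, Chatelain and Le Bihan [1] quantified the resulting loss of accuracy. Their main theorem describes the resolvent of the 'punctured' kernel, and from it they derive a phase transition for the dominant eigenvector.

The proof sketched in [1] expands the expected resolvent by Gaussian integration by parts. This creates auxiliary masked matrices, indexed by pairs of columns of $B$, which must be analyzed before the equations close. The sequel [2] extends the results to finite-rank signals and punctured data. Both works locate the transition as the point where a residue vanishes. A complete proof of the transition must also exclude noise eigenvalues to the right of the limiting support, which a deterministic equivalent does not do.

The same limiting laws arise for kernels transformed entrywise by a nonlinear function. Cheng and Singer [3] treated these by Schur complements and orthogonal polynomials. Deterministic equivalents followed in [4, 5], and Fan and Montanari [6] located the spectral edge by the moment method.

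Under the hypotheses of [1], the present article:

- proves the deterministic equivalent by closing a system of two scalar equations, with no derivatives of the resolvent, no auxiliary family of matrices, and no separate proof that the resolvent concentrates around its mean;
- proves the phase transition, including the critical and subcritical cases, without moment combinatorics, local laws or universality theorems.

Several ingredients are borrowed. Combining Schur complements with quadratic form estimates is classical [7], as are Gaussian rotation and sign symmetrization. The bound that removes the mask from the signal is that of [1, Remark 3], applied here to a whole row of $X$. The Gaussian integral is an elementary variant of the spherical integral method of Guionnet and Husson [8], with a restricted domain as in [9]. We identify the support as in [10], and treat the rank-one perturbation as in [11, 12].

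Section 2 recalls the model and Section 3 states the theorems. Section 4 specializes them to clustering and PCA. Section 5 contains the proofs, and Section 6 concludes.

## 2. MODEL AND PROBLEM SETTING

Let $p,n\to\infty$ with $c_n\equiv p/n\to c\in(0,\infty)$, and let
$$X=Z+\sqrt n\,\mu v^\mathsf{T}\in\mathbb R^{p\times n},$$
where the entries of $Z$ are independent $\mathcal N(0,1)$. The vectors $\mu,v$ are deterministic, $\ell\equiv\|\mu\|^2$ is fixed, $\|v\|=1$, and $\sqrt n\|v\|_\infty^2\to0$.

Fix $\varepsilon\in(0,1]$ and $b\in\{0,1\}$. The mask $B$ is symmetric and independent of $Z$. Its entries above the diagonal are independent $\mathrm{Bern}(\varepsilon)$, and $B_{ii}=b$. We study
$$S=\tfrac1pX^\mathsf{T}X\odot B,\qquad Q(z)=(S-zI_n)^{-1}.\tag{1}$$

The notation $Q\leftrightarrow\bar Q$ means that, almost surely,
$$\tfrac1n\operatorname{tr}A(Q-\bar Q)\to0,\qquad a^\mathsf{T}(Q-\bar Q)a'\to0,$$
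for any given deterministic sequences of real matrices $A$ and vectors $a,a'$ with bounded norms.

We write $D_x=\operatorname{diag}(x)$ and $\mathring B=B-\varepsilon1_n1_n^\mathsf{T}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The *spectral measure* of a symmetric matrix $M$ *at* a unit vector $a$ is the probability measure with Stieltjes transform $a^\mathsf{T}(M-zI)^{-1}a$.

## 3. MAIN RESULTS

### 3.1. Deterministic equivalent and limiting spectrum

**Theorem 3.1** (Deterministic equivalent; [1, Theorem 3.1]). *For each $z$ in the upper half-plane $\mathbb C^+$, the equation*
$$z=b-\frac1m-\frac\varepsilon cm+\frac{\varepsilon^3m^2}{c(c+\varepsilon m)}\tag{2}$$
*has exactly one solution $m=m(z)$ in $\mathbb C^+$. This function is the Stieltjes transform of a probability measure $\nu$, which is the almost sure weak limit of the empirical eigenvalue distribution of $S$. Moreover,*
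$$Q(z)\leftrightarrow\bar Q(z)\equiv m\Big(I_n+\frac{\ell\varepsilon m}{c+\varepsilon m}vv^\mathsf{T}\Big)^{-1}=mI_n-\frac{\ell\varepsilon m^2\,vv^\mathsf{T}}{c+\varepsilon(1+\ell)m}.\tag{3}$$
*The convergence holds at all nonreal $z$. With $\bar Q$ continued analytically, it also holds at all real $z$ such that $\liminf_n\operatorname{dist}(z,\mathrm{Sp}(S))>0$.*

**Remark 1** (On the range of $z$). The admissible $z$ are left implicit in [1]. The condition that $z$ stay away from the spectra is the one made explicit in [2].

### 3.2. Phase transition, isolated eigenvalue and eigenvector

**Theorem 3.2** (Isolated spectrum; [1, Theorem 3.2]). *Set*
$$F(x)=x^4+2x^3+\Big(1-\frac c\varepsilon\Big)x^2-2cx-c,$$
$$G(x)=b+\frac\varepsilon c(1+x)+\frac1{1+x}+\frac{\varepsilon}{x(1+x)},$$
*and denote by $\Gamma$ the largest real root of $F$. Let $\hat\lambda$ be the largest eigenvalue of $S$, with unit eigenvector $\hat v$. Almost surely,*
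$$\hat\lambda\to\lambda\equiv G(\max\{\ell,\Gamma\}),\qquad|\hat v^\mathsf{T}v|^2\to\zeta\equiv\begin{cases}\dfrac{F(\ell)}{\ell(1+\ell)^3},&\ell>\Gamma,\\[2mm]0,&\ell\le\Gamma.\end{cases}$$

**Remark 2** (Random signals). Both theorems remain true if $(\mu,v)$ is random and independent of $(Z,B)$, with $\|v\|=1$, and with $\|\mu\|^2\to\ell$ and $\sqrt n\|v\|_\infty^2\to0$ almost surely. The proofs are unchanged, since the signal enters only through the vector $w$ of Section 5.2, which stays independent of the noise matrix $N$.

## 4. APPLICATIONS

### 4.1. Kernel spectral clustering

If $v_i=\pm n^{-1/2}$, the columns of $X$ come from two classes $\mathcal N(\pm\mu,I_p)$. By Theorem 3.2, $\hat v$ keeps a nonzero limiting correlation with the labels exactly when $\|\mu\|^2>\Gamma$. The classification rate in [1, Theorem 4.1] is a separate statement about the entries of $\hat v$, which we do not consider.

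### 4.2. Principal component analysis

If $\mu\sim\mathcal N(0,\sigma^2I_p/n)$, the rows of $X$ are independent $\mathcal N(0,I_n+\sigma^2vv^\mathsf{T})$ vectors. By Remark 2, the squared alignment of the punctured principal component with $v$ tends to $\zeta$, evaluated at $\ell=c\sigma^2$.

## 5. PROOF OF THE MAIN RESULTS

### 5.1. Two standard estimates

Besides Vitali's theorem and the continuity and inversion theorems for Stieltjes transforms, we use two facts.

**(A)** ([13]; see also [7, Lemma B.26].) Let $\xi$ have independent centered real entries, with uniformly bounded moments of each order. For any deterministic complex matrix $M$ and vector $a$, and any $q\ge2$,
$$\mathbb E|\xi^\mathsf{T}M\xi-\mathbb E\,\xi^\mathsf{T}M\xi|^q\le C_q\|M\|_F^q,\qquad\mathbb E|a^\mathsf{T}\xi|^q\le C_q\|a\|^q.$$

**(B)** ([14, Theorem 4.4.5 and Corollary 4.4.8].) Let $M$ have at most $d$ rows and $d$ columns. Suppose its entries are centered, independent (possibly up to symmetry), and either standard Gaussian or bounded by $1$. Then, for an absolute constant $C$ and all $t>0$,
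$$\mathbb P\big(\|M\|>C(\sqrt d+t)\big)\le4e^{-t^2}.$$

For scalar random variables, write $U\approx V$ if $\mathbb E|U-V|^q=O(n^{-q/2})$ for every $q\geq2$, uniformly in the indices and unit vectors involved. This relation is preserved by averaging and by multiplication by bounded variables. By Markov's inequality and Borel–Cantelli, the maximum of $n^2$ such differences is almost surely $O(n^{-1/2+\delta})$ for every $\delta>0$.

### 5.2. Proof of Theorem 3.1

**Step 1: the signal occupies one row.** Multiplying $X$ on the left by an orthogonal matrix changes neither $S$ nor the law of $Z$. We may therefore take $\mu=\|\mu\|e_1$. Let $g^\mathsf{T}$ be the first row of $Z$ and $Z_0$ the matrix of its other rows. Put
$$w=\frac g{\sqrt n}+\|\mu\|v,\qquad W=\frac1pZ_0^\mathsf{T}Z_0,\qquad N=W\odot B.$$
Then $w$ is independent of $N$, and
$$S=N+\frac{\varepsilon}{c_n}ww^\mathsf{T}+\frac1{c_n}D_w\mathring BD_w.$$
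Almost surely, $\|w\|^2\to1+\ell$ and $\|w\|_\infty^2=o(n^{-1/2})$, while $\|\mathring B\|=O(\sqrt n)$ by (B). Hence
$$\Big\|S-N-\frac\varepsilon cww^\mathsf{T}\Big\|\to0.\tag{4}$$
By (B) again, $\|W\|$ is bounded almost surely and in every $L^q$. By (A), $W_{ij}\approx\delta_{ij}$.

**Step 2: one Schur complement.** Fix $z\in\mathbb C^+$ and let $\eta=\operatorname{Im}z$. Define
$$R=(N-zI_n)^{-1},\qquad m_n=\tfrac1n\operatorname{tr}R,\qquad h_n=\tfrac1n\operatorname{tr}WR.$$
Fix an index $i$. Let $W',N'$ be $W,N$ without row and column $i$, and let $R'=(N'-zI_{n-1})^{-1}$. Both resolvents have norm at most $1/\eta$. Let $k$ and $\beta$ be the $i$-th columns of $W$ and $B$ without their $i$-th entries. Block inversion gives
$$\frac1{R_{ii}}=bW_{ii}-z-k^\mathsf{T}D_\beta R'D_\beta k,\qquad(R_{ji})_{j\ne i}=-R_{ii}R'D_\beta k,\tag{5}$$
and consequently
$$(WR)_{ii}=R_{ii}\big(W_{ii}-k^\mathsf{T}R'D_\beta k\big).\tag{6}$$

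We evaluate the two quadratic forms by applying (A) first to the Gaussian column, then to the Bernoulli column.

We have $k=Y^\mathsf{T}\xi/p$, where $\xi$ is column $i$ of $Z_0$ and $Y$ consists of the other columns. Let $M$ be a function of $(Y,B)$ with $\|M\|\le1/\eta$. Then $\|YMY^\mathsf{T}\|_F/p^2\le\|W'\|/(\eta\sqrt p)$, and the rows of $MY^\mathsf{T}/p$ have norm at most $\|W'\|^{1/2}/(\eta\sqrt p)$. Applied conditionally on $(Y,B)$, fact (A) gives
$$k^\mathsf{T}Mk\approx\tfrac1p\operatorname{tr}W'M,\qquad(Mk)_j\approx0.\tag{7}$$

Next, $\beta$ is independent of $(W',R')$. Also $\|W'\odot R'\|\le\|W'\|/\eta$, because $W'\odot R'$ is a submatrix of $W'\otimes R'$. Apply (A) to $\beta-\varepsilon1_{n-1}$, using that $\|M\|_F$ and $\|M1_{n-1}\|$ are at most $\sqrt n\|M\|$. This gives
$$k^\mathsf{T}D_\beta R'D_\beta k\approx\frac1p\beta^\mathsf{T}(W'\odot R')\beta\approx\frac{\varepsilon^2}p\operatorname{tr}W'R'+\frac{\varepsilon(1-\varepsilon)}p\sum_{j\ne i}W_{jj}R'_{jj},$$
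$$k^\mathsf{T}R'D_\beta k\approx\frac1p\sum_{j\ne i}\beta_j(W'R')_{jj}\approx\frac\varepsilon p\operatorname{tr}W'R'.$$

Here $W_{jj}$ may be replaced by $1$. The primes may then be dropped: after padding with zeros, $R'$ differs from $R$ by the rank-one matrix $Re_ie_i^\mathsf{T}R/R_{ii}$, whose norm is at most $2/\eta$. Thus (5)–(7) become
$$\frac1{R_{ii}}\approx b-z-\frac{\varepsilon(1-\varepsilon)m_n+\varepsilon^2h_n}{c_n},\tag{8}$$
$$(WR)_{ii}\approx R_{ii}\Big(1-\frac{\varepsilon h_n}{c_n}\Big),\qquad R_{ij}\approx0\quad(i\ne j).\tag{9}$$

**Step 3: the scalar equation.** Put $\alpha=\varepsilon(1-\varepsilon)/c$ and $\gamma=\varepsilon^2/c$. Multiply (8) by $R_{ii}$, then average it and the first relation of (9) over $i$. Almost surely, $(m_n,h_n)$ is bounded, and each limit point $(m,h)$ satisfies $\operatorname{Im}m\ge0$ and
$$1=m(b-z-\alpha m-\gamma h),\qquad h=m(1-\varepsilon h/c).$$
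Hence $m,h\neq0$, and
$$z=b-\frac1m-\alpha m-\gamma h,\qquad\frac1h=\frac1m+\frac\varepsilon c.\tag{10}$$
Eliminating $h$ gives exactly (2).

Taking imaginary parts in (10), we get
$$\eta=\frac{\operatorname{Im}m}{|m|^2}\big(1-\alpha|m|^2-\gamma|h|^2\big).$$
So every solution with $\operatorname{Im}m\ge0$ has $\operatorname{Im}m>0$ and $\alpha|m|^2+\gamma|h|^2<1$. For two such solutions $(m,h)$ and $(\tilde m,\tilde h)$, subtraction gives
$$(m-\tilde m)(1-\alpha m\tilde m-\gamma h\tilde h)=0.$$
The second factor is nonzero by Cauchy–Schwarz. Therefore (2) has exactly one solution $m(z)\in\mathbb C^+$, and $m_n\to m(z)$ almost surely.

This convergence holds simultaneously on a countable dense set of $z$. Since $\frac1n\operatorname{tr}N^2\le\frac1n\operatorname{tr}W^2=O(1)$, the empirical eigenvalue distributions of $N$ are tight. They therefore converge to a probability measure $\nu$, whose Stieltjes transform solves (2) on all of $\mathbb C^+$ by continuity. By (4) and interlacing, $S$ has the same limit.

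**Step 4: random signs.** The right side of (8) does not depend on $i$. Hence
$$R_{ii}-R_{jj}=R_{ii}R_{jj}\big(1/R_{jj}-1/R_{ii}\big)\approx0,$$
and averaging over $j$ gives $R_{ii}\approx m_n$.

Let $s$ be an independent uniform vector in $\{\pm1\}^n$. Replacing $Z_0$ by $Z_0D_s$ preserves its law and turns $R$ into $D_sRD_s$. For unit vectors $a,a'$, the sum $\sum_{i\ne j}a_iR_{ij}a'_j$ thus has the law of $s^\mathsf{T}Ms$, where $M_{ij}=a_iR_{ij}a_j'\mathbf 1_{i\ne j}$. We have $\operatorname{tr}M=0$. By (9) and Minkowski's inequality,
$$\|M\|_F^2=\sum_{i\ne j}a_i^2(a_j')^2|R_{ij}|^2$$
is $O(1/n)$ in every $L^q$. So (A) gives $s^\mathsf{T}Ms\approx0$. Adding the diagonal terms, we obtain
$$a^\mathsf{T}Ra'\approx m_n\,a^\mathsf{T}a'.\tag{11}$$
Being uniform, this estimate also holds for random unit vectors independent of $N$.

**Step 5: restoring the signal.** By (4) and the Sherman–Morrison formula,
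$$\Big\|Q-R+\frac{\varepsilon Rww^\mathsf{T}R}{c+\varepsilon w^\mathsf{T}Rw}\Big\|\to0.$$
By (11), almost surely, for bounded deterministic $a$,
$$w^\mathsf{T}Rw\to(1+\ell)m,\qquad a^\mathsf{T}Rw=\sqrt\ell\,m\,a^\mathsf{T}v+o(1).\tag{12}$$
The limiting denominator $c+\varepsilon(1+\ell)m$ is nonreal, so $a^\mathsf{T}(Q-\bar Q)a'\to0$. For traces, (11) gives
$$\tfrac1n\operatorname{tr}AR=\tfrac1n\sum_i(A^\mathsf{T}e_i)^\mathsf{T}Re_i\approx\tfrac{m_n}n\operatorname{tr}A,$$
and the rank-one terms contribute $O(1/n)$. Vitali's theorem and conjugation extend these limits from a countable dense set to all nonreal $z$ at once.

In particular,
$$v^\mathsf{T}Q(z)v\to m_v(z)\equiv\frac{m(c+\varepsilon m)}{c+\varepsilon(1+\ell)m}.\tag{13}$$
Since $zm_v(z)\to-1$ as $z\to\mathrm i\infty$, the spectral measure $\rho_n$ of $S$ at $v$ converges weakly to a probability measure $\rho$ with transform $m_v$.

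Finally, suppose a real point stays away from $\mathrm{Sp}(S)$. Then $\nu$ and $\rho$ vanish near it. So $Q$ and $\bar Q=m(I_n-vv^\mathsf{T})+m_vvv^\mathsf{T}$ are analytic and uniformly bounded on a small disc around it, for large $n$. Vitali's theorem extends the convergence to that disc. ∎

### 5.3. The largest eigenvalue of the noise

This subsection is needed only for Theorem 3.2. The right side of (2) at $m=-t$ is
$$H(t)=b+\frac1t+\frac{\varepsilon t}c+\frac{\varepsilon^3t^2}{c(c-\varepsilon t)}.$$
On $(0,c/\varepsilon)$, this function is strictly convex and tends to $+\infty$ at both ends. Substituting $t_x=c/(\varepsilon(1+x))$, with $x>0$, gives
$$H(t_x)=G(x),\qquad-t_x^2H'(t_x)=1-\frac{c(1-\varepsilon)}{\varepsilon(1+x)^2}-\frac c{x^2}=\frac{F(x)}{x^2(1+x)^2}.\tag{14}$$
Thus $\Gamma$ is the only positive root of $F$, and $H$ attains its minimum $E\equiv G(\Gamma)$ at $t_\Gamma$.

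Let $r:(E,\infty)\to(0,t_\Gamma)$ be the decreasing inverse of $H$. By the inverse function theorem, $r$ extends analytically near $(E,\infty)$. It also extends near complex infinity, because $1/H$ has a simple zero at $0$. As $|m(z)|\le1/\operatorname{Im}z$, we have $m=-r$ for large $\operatorname{Im}z$, and hence just above $(E,\infty)$ by continuation. Since $r$ is real on the real axis, Stieltjes inversion shows that $\nu$ has compact support in $(-\infty,E]$. Moreover, $r'(u)\to-\infty$ as $u\downarrow E$, so $E$ belongs to the support. Therefore
$$\max\operatorname{supp}\nu=E,\qquad\int\frac{\nu(dy)}{u-y}=r(u)\quad(u>E).\tag{15}$$

**Proposition 5.1.** *Almost surely, $\lambda_{\max}(N)\to E$.*

*Proof.* Weak convergence gives $\liminf\lambda_{\max}(N)\ge E$. Fix $u>E$, and put $r=r(u)$ and $\kappa=(t_\Gamma-r)/3$. Consider
$$\mathcal I=(2\pi)^{-n/2}\int_\Omega e^{x^\mathsf{T}(N-uI_n)x/2}\,dx,$$
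$$\Omega=\big\{x\in\mathbb R^n:\ \|x\|_\infty\le n^{3/10},\ \ r+\kappa\le\|x\|^2/n\le t_\Gamma\big\}.$$
We show that an eigenvalue in $[u,\infty)$ would make $\mathcal I$ exponentially larger than its mean given $B$.

Let $\varphi(y)=-\log(1-y)-y-y^2/2$, and define
$$\Phi(t)=bt+\frac{\varepsilon t^2}{2c}+c\,\varphi\Big(\frac{\varepsilon t}c\Big),\qquad\Psi(t)=1+\log t-ut+\Phi(t).$$
Then $\Psi'=H-u$, so $\Psi$ is strictly decreasing on $[r,t_\Gamma]$. Also
$$\Psi(r)=-\int\log(u-y)\,\nu(dy).\tag{16}$$
Indeed, as functions of $u$, both sides have derivative $-r(u)$, and both equal $-\log u+o(1)$ at infinity.

*Upper bound on $\mathcal I$.* Apply (B) with $t=n^{1/3}\log n$ and take a union bound over index sets. Almost surely, for large $n$,
$$\|\mathring B\|\le C'\sqrt n,\qquad\max_{|J|=\lceil n^{2/3}\rceil}\|\mathring B_{JJ}\|\le C'n^{1/3}\log n,$$
with $C'$ a constant. Condition on such a mask. The following estimates are uniform in this mask and in $x\in\Omega$.

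Outside its $\lceil n^{2/3}\rceil$ largest coordinates in modulus, $x$ has entries $O(n^{1/6})$. Splitting $x$ accordingly gives
$$\|D_x\mathring BD_x\|=O\big(n^{3/5+1/3}\log n+n^{3/10+1/6+1/2}\big)=o(n).$$
So $M=D_xBD_x/p$ is within $o(1)$ of $\varepsilon xx^\mathsf{T}/p$ in norm. With $t=\|x\|^2/n$, one eigenvalue of $M$ is $\varepsilon t/c+o(1)$, which is bounded away from $1$ from below. All the others are $o(1)$. Since $B_{ij}^2=B_{ij}$,
$$\operatorname{tr}M=\frac{bt}c+o(1),\qquad\operatorname{tr}M^2=\frac{x^\mathsf{T}Mx}p=\frac{\varepsilon t^2}{c^2}+o(1).$$
As $\varphi(y)=O(|y|^3)$ near $0$ and $\operatorname{tr}M^2$ is bounded, the small eigenvalues contribute $o(1)$ to $\operatorname{tr}\varphi(M)$. Hence
$$-\log\det(I_n-M)=\operatorname{tr}M+\tfrac12\operatorname{tr}M^2+\operatorname{tr}\varphi(M)=\Phi(t)/c+o(1).$$
Now $x^\mathsf{T}Nx=\operatorname{tr}Z_0MZ_0^\mathsf{T}$, and the rows of $Z_0$ are independent standard Gaussian vectors. Therefore
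$$\mathbb E\big[e^{x^\mathsf{T}Nx/2}\,\big|\,B\big]=\det(I_n-M)^{-(p-1)/2}=e^{n\Phi(t)/2+o(n)}.$$
In polar coordinates, Stirling's formula turns $(2\pi)^{-n/2}dx$ into $e^{n/2+o(n)}t^{n/2-1}dt$. It follows that $\mathbb E[\mathcal I\mid B]\le e^{n\Psi(r+\kappa)/2+o(n)}$. By Markov's inequality and Borel–Cantelli, almost surely,
$$\limsup_n\tfrac2n\log\mathcal I\le\Psi(r+\kappa)<\Psi(r).\tag{17}$$

*An outlying eigenvector is spread out.* By (11) and $N_{ij}\approx b\delta_{ij}$, almost surely,
$$\max_{|J|=\lceil n^{3/7}\rceil}\big(\|R_{JJ}-mI\|+\|N_{JJ}-bI\|\big)\to0\tag{18}$$
for all $z$ in a countable dense subset of $\mathbb C^+$. Here we bound the norms of $R_{JJ}-m_nI$ and $N_{JJ}-bI$ by $|J|$ times their largest entries, and use $3/7<1/2$.

Fix a realization satisfying all the almost sure statements above. Suppose that, along a subsequence, $N\psi=\lambda_1\psi$ with $\|\psi\|=1$ and $\lambda_1\ge u$. Let $J$ index the $\lceil n^{3/7}\rceil$ largest coordinates of $\psi$ in modulus, and let $\psi_J$ be $\psi$ with the other coordinates set to zero.

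By (18), the spectral measure of $N$ at $\psi_J/\|\psi_J\|$ converges weakly to $\nu$. It gives mass at least $\|\psi_J\|^2$ to the closed $\nu$-null set $[u,\infty)$. Hence $\|\psi_J\|\to0$. The vector $\theta=\sqrt{2\kappa n}\,(\psi-\psi_J)$ therefore satisfies
$$\|\theta\|_\infty=O(n^{2/7})=o(n^{3/10}),\qquad\|\theta\|^2/n\to2\kappa.$$
Using (18) for $N_{JJ}$, we also have
$$\theta^\mathsf{T}(N-uI_n)\theta=2\kappa n\big[(\lambda_1-u)(1-2\|\psi_J\|^2)+\psi_J^\mathsf{T}(N-uI_n)\psi_J\big]\ge-o(n).$$

*Lower bound on $\mathcal I$.* Let $T=f(N)$ with $f(y)=u-\min\{y,E\}$. Then $T\succeq uI_n-N$ and $T\succeq(u-E)I_n$. Weak convergence to $\nu$, together with (15) and (16), gives
$$\tfrac1n\operatorname{tr}T^{-1}\to r,\qquad\tfrac1n\log\det T\to-\Psi(r).$$
For the second limit, uniform integrability follows from $\frac1n\operatorname{tr}N^2=O(1)$.

Draw an auxiliary vector $\xi\sim\mathcal N(0,T^{-1})$. Its covariance is bounded, so $\|\xi\|_\infty\le\log n$ with probability tending to one. By Chebyshev's inequality, $\|\xi+\theta\|^2/n\to r+2\kappa$ in probability. Thus $\xi+\theta\in\Omega$ with probability tending to one. By symmetry, $\xi^\mathsf{T}(N-uI_n)\theta\ge0$ with probability at least $1/2$. When both events occur,
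$$(\xi+\theta)^\mathsf{T}(N-uI_n)(\xi+\theta)\ge-\xi^\mathsf{T}T\xi-o(n).$$
The change of variable $x=\xi+\theta$ now gives
$$\mathcal I\ge\big(\tfrac12-o(1)\big)e^{-o(n)}(\det T)^{-1/2}=e^{n\Psi(r)/2+o(n)},$$
which contradicts (17). Hence $\lambda_{\max}(N)<u$ for large $n$. Letting $u\downarrow E$ along a sequence ends the proof. ∎

### 5.4. Proof of Theorem 3.2

**The eigenvalue.** By (4), interlacing and Proposition 5.1, $\hat\lambda\ge E-o(1)$, and the second largest eigenvalue of $S$ is at most $E+o(1)$.

For $u>E$ and large $n$, the matrix $uI_n-N$ is positive definite. So $\lambda_{\max}(N+\frac\varepsilon cww^\mathsf{T})<u$ if and only if
$$\frac\varepsilon c\,w^\mathsf{T}(uI_n-N)^{-1}w<1.$$
By (12), Vitali's theorem and (15), the left side tends to $r(u)/t_\ell$, where $t_\ell=c/(\varepsilon(1+\ell))$. If $\ell\le\Gamma$, this limit is below $1$ for every $u>E$. If $\ell>\Gamma$, it decreases strictly through $1$ at $u=H(t_\ell)=G(\ell)>E$. In both cases, (4) gives $\hat\lambda\to\lambda$.

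**The eigenvector.** The limit $\rho$ of the spectral measures $\rho_n$ is now known to be supported in $(-\infty,\lambda]$. Dominated convergence, (13) and (15) give
$$\rho(\{\lambda\})=\lim_{u\downarrow\lambda}(\lambda-u)m_v(u)=\lim_{u\downarrow\lambda}(u-\lambda)\frac{r(u)\,(1-\varepsilon r(u)/c)}{1-r(u)/t_\ell}.$$
If $\ell<\Gamma$, the denominator stays away from zero and the limit is $0$. If $\ell\ge\Gamma$, then $r(u)\to t_\ell$ and $u-\lambda=H(r(u))-H(t_\ell)$. By (14), the limit is
$$-t_\ell^2H'(t_\ell)\,\frac\ell{1+\ell}=\frac{F(\ell)}{\ell(1+\ell)^3},$$
which vanishes at $\ell=\Gamma$. Thus $\rho(\{\lambda\})=\zeta$ in all cases.

Since $|\hat v^\mathsf{T}v|^2\le\rho_n(\{\hat\lambda\})$ and $\hat\lambda\to\lambda$, weak convergence gives $\limsup|\hat v^\mathsf{T}v|^2\le\zeta$. This settles the case $\ell\le\Gamma$. If $\ell>\Gamma$, then $\hat\lambda$ is eventually simple and is the only eigenvalue in a small open interval $U\ni\lambda$. Hence
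$$\liminf|\hat v^\mathsf{T}v|^2=\liminf\rho_n(U)\ge\rho(U)\ge\zeta.\qquad∎$$

## 6. CONCLUSION AND DISCUSSION

Deleting one sample removes a Gaussian column and a Bernoulli column, which are independent of each other and of the remaining matrix. Averaging over them in turn leaves only $\operatorname{tr}R$ and $\operatorname{tr}WR$, so the equations close at once. The rest of the deterministic equivalent follows from two symmetries and a rank-one update.

The phase transition needs one further fact, the location of the largest noise eigenvalue. The Gaussian integral supplies it because, given the mask, $x^\mathsf{T}Nx$ has an explicit Laplace transform. This argument concerns the right edge only, which is all that Theorem 3.2 requires. It does not address eigenvalues to the left of the support or inside a gap, nor the two-way model of [2], where puncturing the data destroys the rotation invariance used in Step 1.

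## 7. REFERENCES

[1] T. Zarrouk, R. Couillet, F. Chatelain, and N. Le Bihan, "Performance-complexity trade-off in large dimensional statistics," in *IEEE International Workshop on Machine Learning for Signal Processing*, 2020.

[2] R. Couillet, F. Chatelain, and N. Le Bihan, "Two-way kernel matrix puncturing: towards resource-efficient PCA and spectral clustering," in *International Conference on Machine Learning*, 2021, arXiv:2102.12293.

[3] X. Cheng and A. Singer, "The spectrum of random inner-product kernel matrices," *Random Matrices: Theory and Applications*, vol. 2, no. 4, 1350010, 2013.

[4] Z. Liao, R. Couillet, and M. W. Mahoney, "Sparse quantized spectral clustering," in *International Conference on Learning Representations*, 2021, arXiv:2010.01376.

[5] M. J. Feldman, T. Misiakiewicz, and E. Romanov, "Sparse PCA: phase transitions in the critical regime," arXiv:2412.21038.

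[6] Z. Fan and A. Montanari, "The spectral norm of random inner-product kernel matrices," *Probability Theory and Related Fields*, vol. 173, 2019.

[7] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010.

[8] A. Guionnet and J. Husson, "Large deviations for the largest eigenvalue of Rademacher matrices," *The Annals of Probability*, vol. 48, 2020.

[9] N. A. Cook, R. Ducatez, and A. Guionnet, "Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices," arXiv:2302.14823.

[10] J. W. Silverstein and S.-I. Choi, "Analysis of the limiting spectral distribution of large dimensional random matrices," *Journal of Multivariate Analysis*, vol. 54, 1995.

[11] F. Benaych-Georges and R. R. Nadakuditi, "The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices," *Advances in Mathematics*, vol. 227, no. 1, pp. 494–521, 2011.

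[12] N. Noiry, "Spectral measures of spiked random matrices," *Journal of Theoretical Probability*, vol. 34, 2021.

[13] P. Whittle, "Bounds for the moments of linear and quadratic forms in independent variables," *Theory of Probability and Its Applications*, vol. 5, pp. 302–305, 1960.

[14] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
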